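# The exact limits of data-based price discrimination

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who learns third-degree price discrimination from $n$ observations loses revenue of order $n^{-1/2}$ when the covariate is a scalar and demand varies smoothly with it (Xie, Zhu and Shishkin, 2025). What is the loss for other covariates and other patterns of demand? We answer in terms of $d(\gamma)$, the fat-shattering dimension of the class of possible optimal pricing functions. The covariate is arbitrary, and revenue is only required to have a quadratic peak. For every class of prices bounded away from zero and one, and every $a>0$, a loss of $O(n^{-2/(3+a)})$ is attainable if and only if $d(\gamma)=O(\gamma^{-a})$. For convex classes we determine the minimax loss at every sample size, up to constants that do not depend on the class. A single strategy learns how much to discriminate. We also give a negative answer to an open question of Xie, Zhu and Shishkin on small samples.

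## 1 Introduction

A monopolist who knows demand cannot lose by conditioning her price on a buyer's characteristics. A monopolist who estimates demand can, because each additional price must be learned from the same data. How much does this learning cost, and which feature of the market determines the cost?

Xie, Zhu and Shishkin (2025), henceforth XZS, study third-degree price discrimination (3PD) with one scalar covariate. They assume that the covariate has a density bounded above and below, that revenue is strongly concave, and that the conditional density of valuations is smooth in both the valuation and the covariate. Their $K$-markets empirical revenue maximization (ERM) strategy has revenue deficiency $O(K^{-2}+(K/n)^{2/3})$, apart from a term for sparsely sampled markets. The best $K$ gives $n^{-1/2}$, which is minimax optimal in their class. The corresponding rate for uniform pricing is $n^{-2/3}$.

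This paper finds the necessary and sufficient condition behind their theorem. We allow any covariate space and any covariate distribution, and we assume no continuity of demand in the covariate. The seller believes that the optimal pricing function lies in, or near, some class $\mathcal P$. Let $d(\gamma)$ be the fat-shattering dimension of $\mathcal P$. It counts the buyer types whose prices can be moved up or down by at least $\gamma$ independently, so it is an effective number of markets at price accuracy $\gamma$. Define

$$\varepsilon_n(\mathcal P)\equiv\sup\{\gamma>0:\ d(\gamma)\ge n\gamma^3\},\qquad \sup\varnothing\equiv0. \tag{1}$$

We construct a strategy whose deficiency is $O(\varepsilon_n^2)$ for every class and every $n$. The bound has no logarithmic factor, and its constant depends only on the curvature of revenue.

Two converses hold when prices are bounded away from zero and one and the curvature bounds are not too tight. For convex classes, $\varepsilon_n^2$ is the minimax deficiency at every $n$. For all classes, convex or not, the rate $n^{-2/(3+a)}$ is attainable exactly when $d(\gamma)=O(\gamma^{-a})$. In particular, **the rate $n^{-1/2}$ of XZS is attainable if and only if $d(\gamma)=O(1/\gamma)$.**

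These results also sharpen the trade-off between 3PD and uniform pricing. In the model of XZS, let $\Delta$ be the gain from discrimination under the true distribution, and let $V$ be the total variation of the optimal price. One strategy, which knows neither number, has deficiency of order

$$n^{-2/3}+\min\{\Delta,\sqrt{V/n}\},$$

and this order is optimal. A seller therefore pays the slower rate only when the optimal price varies enough to make discrimination valuable.

Finally, XZS ask whether there is a range of sample sizes on which uniform ERM beats $K$-markets ERM for every distribution in their class. We exhibit one distribution satisfying their conditions under which two markets are strictly better for every $n\ge4$.

### 1.1 Related literature

**Complexity measures and minimax rates.** The fat-shattering dimension is due to Kearns and Schapire (1994). Its finiteness characterizes learnability in regression (Bartlett, Long and Williamson, 1996; Alon et al., 1997). We rely on the entropy bound of Mendelson and Vershynin (2003).

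The usual analysis of empirical optimization under a margin condition (Massart and Nédélec, 2006) leaves a logarithmic factor for general classes of finite dimension. Mukherjee, Banerjee and Ritov (2021) meet such a factor in a related cube-root problem. In Gaussian regression an unbounded extra factor is unavoidable even for monotone step functions (Gao, Han and Zhang, 2020). We show that in pricing it can always be removed.

Several of our tools are borrowed. The min–max selection rule in Section 3 follows the $\rho$-estimators of Baraud, Birgé and Sart (2017). Theorem 4 uses the pigeonhole argument of Yang and Barron (1999) and a version of an entropy bound of Rudelson and Vershynin (2006), which we prove in the form needed. The new steps are the weighting of revenue comparisons and their use in shrinking price windows.

**Pricing from samples.** Huang, Mansour and Roughgarden (2018) obtain the sample complexity exponent $3/2$ for a single price under a monotone hazard rate. More recent work on a single price studies learning curves (Hanneke et al., 2026) and the first-degree discrimination benchmark (Kleer, van Leeuwaarden and Noordenbos, 2026).

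With covariates, Devanur, Huang and Psomas (2016) assume a stochastically ordered scalar signal. Mohri and Muñoz Medina (2016) give square-root generalization bounds for classes of reserve price functions, without curvature. Chen and Gallego (2021) treat Lipschitz demand in an online model where only purchases are observed. The closest result to ours is that of XZS.

## 2 Setup

A buyer has a valuation $Y\in[0,1]$ and a covariate $X$ in a measurable space $\mathcal X$ whose points are measurable. Their joint distribution is $F$, and the distribution of $X$ is $\mu$. A pricing function is a measurable map $p:\mathcal X\to[0,1]$. Write

$$r(y,x)\equiv y\,\mathbb P(Y\ge y\mid X=x),\qquad R(p)\equiv\int r(p(x),x)\,d\mu(x).$$

Fix constants $0<\kappa\le\lambda$. The next two assumptions are maintained throughout.

**Assumption 1.** The data $\{(Y_i,X_i)\}_{i=1}^n$ are i.i.d. with distribution $F$.

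**Assumption 2** (Quadratic peak). There is a pricing function $p^*$ such that, for $\mu$-almost every $x$ and all $y\in[0,1]$,

$$\kappa(y-p^*(x))^2\le r(p^*(x),x)-r(y,x)\le\lambda(y-p^*(x))^2 .$$

The *deficiency* of $p$ is $D(p)\equiv R(p^*)-R(p)$. Assumption 2 allows several local maxima of revenue, and it allows atoms away from the optimal price. We use the following stronger condition only to express approximation errors in units of revenue.

**Assumption 3** (Single crossing). For $\mu$-almost every $x$, the function $r(\cdot,x)$ is absolutely continuous, and $\partial_yr(y,x)/(p^*(x)-y)\in[2\kappa,2\lambda]$ for almost every $y$.

The conditions of XZS imply Assumptions 2 and 3, with $\kappa=C^*/2$ and $\lambda=\overline C/2$ in their notation. They also make $p^*$ Lipschitz.

A *class* $\mathcal P$ is a nonempty set of pricing functions. For measurability, we require a countable subclass $\mathcal P_0$ such that each member of $\mathcal P$ is a pointwise limit of a sequence in $\mathcal P_0$.

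The class *$\gamma$-shatters* $x_1,\dots,x_K$ if there are levels $h_1,\dots,h_K$ such that, for each $\sigma\in\{-1,1\}^K$, some $p\in\mathcal P$ satisfies

$$\sigma_k(p(x_k)-h_k)\ge\gamma,\qquad k=1,\dots,K.$$

The dimension $d(\gamma)$ is the supremum of such $K$. It is nonincreasing in $\gamma$ and vanishes for $\gamma>1/2$.

Let $\mathcal F(\mathcal P)$ consist of all $F$ that satisfy Assumption 2 with $p^*\in\mathcal P$. The minimax deficiency over data-based strategies $\check p$ is

$$\mathscr R_n(\mathcal P)\equiv\inf_{\check p}\sup_{F\in\mathcal F(\mathcal P)}\mathbb E_FD(\check p).$$

**Notation.** We write $\|\cdot\|_q$ for the $L_q(\mu)$ norm and $u_+$ for $\max\{u,0\}$. Unnumbered constants $c,C>0$ may change between lines. In upper bounds they depend only on $\kappa$ and $\lambda$. The symbol $\asymp$ denotes equality up to constant factors.

## 3 The shrinking-windows strategy

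### 3.1 Price discrimination with a given class

The strategy takes a class $\mathcal P$ and an accuracy $\gamma\ge n^{-1/3}$, where $n\ge8$. Put $s_j\equiv2^{j^2}\gamma$ for $j\ge0$, and let $J$ be the smallest $j\ge1$ with $s_j\ge1$. Start from the uniform price $\hat p_J\equiv1/2$. For $j=J,\dots,1$, take two unused batches of $m_j\equiv\lfloor2^{-j-1}n\rfloor$ observations and do the following.

1. *Window.* Let $\Pi_jp(x)$ be the point of $[\hat p_j(x)-s_j,\ \hat p_j(x)+s_j]$ nearest to $p(x)$.

2. *Menu.* Go through $p\in\mathcal P_0$ in a fixed order. Add $\Pi_jp$ to the menu $\mathcal N_j$ if its empirical $L_3$ distance from every earlier entry exceeds $\gamma$. Distances are computed on the covariates of the first batch, so the menu is finite.

3. *Weighted comparison.* On the second batch, with $m=m_j$ and $s=s_{j-1}$, compute
$$T(p,q)\equiv\frac1m\sum_i\min\{|p(X_i)-q(X_i)|,s\}\Big(q(X_i)\mathbf 1\{Y_i\ge q(X_i)\}-p(X_i)\mathbf 1\{Y_i\ge p(X_i)\}\Big). \tag{2}$$
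Let $\hat p_{j-1}$ be the first $p\in\mathcal N_j$ that minimizes $\max_{q\in\mathcal N_j}T(p,q)$.

The output is $\hat p_0$. The strategy does not use $\kappa$, $\lambda$ or $\mu$.

**Theorem 1** (Upper bound for every class). *There is an absolute constant $c_0\in(0,1]$ such that the following hold for every class $\mathcal P$.*

*(i) Under Assumptions 1 and 2,*
$$\mathbb ED(\hat p_0)\le C\Big(\gamma^2+\frac{d(c_0\gamma)}{n\gamma}+\inf_{p\in\mathcal P}\frac{\|p-p^*\|_3^3}{\gamma}\Big).$$

*(ii) If Assumption 3 also holds,*
$$\mathbb ED(\hat p_0)\le C\Big(\gamma^2+\frac{d(c_0\gamma)}{n\gamma}+\inf_{p\in\mathcal P}D(p)\Big).$$

*(iii) For every $n\ge1$, $\ \mathscr R_n(\mathcal P)\le C\varepsilon_n(\mathcal P)^2$.*

Lipschitz functions on $[0,1]$ with a given Lipschitz constant have $d(\gamma)=O(1/\gamma)$. Part (iii) therefore contains the expected-revenue rate in Theorem 1 of XZS.

The reason that no logarithm appears is the following. A pricing error of size $s$ on a share $w$ of buyers costs revenue of order $ws^2$, but it generates statistical evidence of order $nws^3$. Large errors are thus easy to detect relative to their cost, and the weights in (2) extract this evidence. A wide window needs a longer menu, but the round that uses it only has to remove large errors. In the last round the window is a constant multiple of $\gamma$, and the logarithm of the menu size is $O(d(c_0\gamma))$.

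### 3.2 Choosing how much to discriminate

Suppose now that the seller entertains a list of classes $\mathcal P_1,\mathcal P_2,\dots$, and let $n\ge16$. Put $n_1\equiv\lfloor n/2\rfloor$, $m\equiv n-n_1$ and $\pi_{ik}\equiv k+\log^2i$.

For all positive integers $i,k$ with $\pi_{ik}\le n$, run the strategy above on the first $n_1$ observations, with class $\mathcal P_i$ and accuracy $\gamma_k\equiv(k/n_1)^{1/3}$. Call the output $q_{ik}$. Let $\hat R$ be average revenue on the other $m$ observations, and let $\tilde p$ be a candidate that maximizes $\hat R(q_{ik})-(\pi_{ik}/m)^{2/3}$.

**Theorem 2** (Adaptation). *Let $A_i\equiv\inf_{p\in\mathcal P_i}\|p-p^*\|_3^2$. Then*
$$\mathbb ED(\tilde p)\le C\inf_i\Big\{A_i+\varepsilon_n(\mathcal P_i)^2+\Big(\frac{1+\log^2i}{n}\Big)^{2/3}\Big\}.$$
*Under Assumption 3, the same bound holds with $A_i\equiv\inf_{p\in\mathcal P_i}D(p)$.*

For $\mathcal X=[0,1]$, let $\mathcal P_K$ consist of the step functions with at most $K$ intervals, whose endpoints are free. Let $\Delta_K\equiv\inf_{p\in\mathcal P_K}D(p)$, so that $\Delta\equiv\Delta_1$ is the gain from discrimination.

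**Corollary 1.** *Suppose Assumption 3 holds and $p^*$ has total variation $V$. With this list of classes,*
$$\mathbb ED(\tilde p)\le C\inf_K\big\{\Delta_K+(K/n)^{2/3}\big\}\le C\big(n^{-2/3}+\min\{\Delta,\sqrt{V/n}\}\big).$$

The term $K^{-2}$ of XZS is replaced here by the actual deficiency of the best $K$ intervals, and $K$ is chosen by the data.

## 4 Information-theoretic limits

In this section, all members of $\mathcal P$ take values in $[\tau,1-\tau]$ for a fixed $\tau\in(0,1/2)$. We assume $\kappa\le\kappa_\tau$ and $\lambda\ge\lambda_\tau$, where $\kappa_\tau$ and $\lambda_\tau$ are the constants of Lemma D.5. This leaves room to perturb the distribution, as the restriction $C^*<2$ does in XZS.

### 4.1 Convex classes

**Theorem 3** (Every sample size). *For every convex class $\mathcal P$ and every $n\ge1$,*
$$c\,\varepsilon_n(\mathcal P)^2\le\mathscr R_n(\mathcal P)\le C\varepsilon_n(\mathcal P)^2,$$
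*where $c$ and $C$ depend only on $\kappa$, $\lambda$ and $\tau$.*

Up to constant rescalings of $\delta$, a deficiency of $\delta$ therefore requires $d(\sqrt\delta)\,\delta^{-3/2}$ observations, and this many suffice. That is the sample size for uniform pricing multiplied by the effective number of markets.

### 4.2 Arbitrary classes

Theorem 3 fails without convexity. If $\mathcal P$ consists of two constants, then $\varepsilon_n\asymp n^{-1/3}$, while choosing the one with higher empirical revenue has exponentially small deficiency. Nevertheless, the dimension characterizes every polynomial rate slower than that of uniform pricing.

**Theorem 4** (Every class). *Let $\mathcal P$ be any class and let $a>0$. As $n\to\infty$ and $\gamma\to0$:*

*(i) $\mathscr R_n(\mathcal P)=O(n^{-2/(3+a)})$ if and only if $d(\gamma)=O(\gamma^{-a})$.*

*(ii) If $d(\gamma)\asymp\gamma^{-a}$, then $\mathscr R_n(\mathcal P)\asymp n^{-2/(3+a)}$.*

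*(iii) $\mathscr R_n(\mathcal P)\to0$ if and only if $d(\gamma)<\infty$ for every $\gamma>0$.*

The distributions used in both lower bounds have smooth conditional densities in $y$ and strongly concave revenue. Imposing these properties would not change the theorems.

### 4.3 Sketches of the proofs

The optimal price at one covariate value can be moved by $t$ at a Kullback–Leibler cost of order $|t|^3$. Thus information is measured in $L_3$, while deficiency is measured in $L_2$.

A convex class contains a full cube of prices on any shattered set, and testing its coordinates one at a time gives Theorem 3. In a general class, the functions that shatter a set may be far apart and easy to distinguish. For Theorem 4 we choose a scale above which $d$ decays polynomially. At that scale, exponentially many of these functions lie in one small $L_3$ ball, and Fano's inequality applies.

## 5 Examples

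In the table, prices lie in $[1/4,3/4]$, $\gamma\le1/4$, and $K,V\le n$. In the last two rows, $x$ lies in the Euclidean unit ball of $\mathbb R^k$.

| Optimal pricing function | Order of $d(\gamma)$ | Order of $\mathscr R_n$ |
|---|---|---|
| Constant on each of $K$ unknown intervals | $K$ | $(K/n)^{2/3}$ |
| Total variation at most $V$ on $[0,1]$ | $1+V/\gamma$ | $n^{-2/3}+\sqrt{V/n}$ |
| In a Hölder ball of order $\beta$ around $1/2$, on $[0,1]^k$ | $\gamma^{-k/\beta}$ as $\gamma\to0$ | $n^{-2\beta/(3\beta+k)}$ |
| $g(\langle\theta,x\rangle)$, with unknown unit vector $\theta$ and 1-Lipschitz $g$ | $1/\gamma$ | $n^{-1/2}$ |
| $1/2+\langle\theta,x\rangle$, with $\theta$ of norm at most $1/4$ | $\min\{k,\gamma^{-2}\}$ | $\min\{(k/n)^{2/3},n^{-2/5}\}$ |

For the first two rows, split a shattered set into adjacent pairs. In each pair, give the sign $+1$ to the point with the higher level and $-1$ to the other. This forces a variation of at least $2\gamma$ within each pair, so $d(\gamma)\le2K-1$ and $d(\gamma)\le1+V/\gamma$, respectively. Functions with values $1/2\pm\gamma$ give the reverse bounds up to constants. The minimax lower bound in the first row is Theorem 3 for the convex subclass with fixed intervals.

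In the next two rows the constants may depend on the class. A $\gamma$-shattered set of size $d$ yields $2^d$ functions that are $2\gamma$-separated in the supremum norm. The classical entropy bounds for Hölder balls therefore bound $d$ from above, and disjoint bumps bound it from below.

In the last row, $d\le k$ by linearity. Averaging the shattering inequalities over random signs gives $d\gamma\le\sqrt d/4$. Orthonormal covariates attain both bounds.

The fourth row shows that the seller keeps the rate $n^{-1/2}$ even when she must learn the scalar score that XZS take as given. The last row gives a guarantee that does not deteriorate with the number of covariates.

## 6 Discussion

**Small samples.** XZS ask whether there are integers $3\le\underline n<\bar n$ such that uniform ERM beats $K$-markets ERM for all $K>1$, all $n\in[\underline n,\bar n]$ and all distributions in their class. Their $2$-markets strategy runs ERM separately on the two halves of $[0,1]$. As in Babaioff et al. (2018), ERM maximizes $y\cdot\#\{i:Y_i\ge y\}$.

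**Proposition 1.** *There is a distribution satisfying Assumption 2 of XZS, for suitable values of its constants, under which $2$-markets ERM has strictly higher expected revenue than uniform ERM for every $n\ge4$. This holds whatever price is charged in a market with no observations.*

Every range in the question contains some $n\ge4$. The answer is therefore negative, unless the constants of the class are restricted enough to exclude our example.

**Scope.** Our results concern expected revenue and do not extend the pointwise bounds of XZS. The lower bounds take the worst case over covariate distributions, and a particular distribution may allow a faster rate.

**An open problem.** The menus in Section 3 can be exponentially large in $d(c_0\gamma)$. For which classes can the optimal deficiency be attained in polynomial time?

## Appendix A. Proofs for upper bounds

**Proof of Theorem 1.** For (i) and (ii), we may assume that $d\equiv d(c_0\gamma)$ is finite, where $c_0$ comes from Lemma D.1. If $J\ge2$, then $2^{J-1}\le2^{(J-1)^2}<1/\gamma\le n^{1/3}$. So in all cases $2^{J+1}\le4n^{1/3}\le n$, and $m_j\ge2^{-j-2}n$. Also $\sum_j2m_j\le n$, so the batches are available.

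Lemma D.1 bounds the logarithm of the size of any $\gamma$-separated subset of $\Pi_j\mathcal P$ by $H_j\equiv Cj^2d$. Put

$$G\equiv\gamma^2+\frac d{n\gamma},\qquad G_j\equiv\frac{\gamma^3+H_j/m_j}{s_{j-1}}\le Cj^22^{\,j-(j-1)^2}G. \tag{3}$$

Fix $\bar p\in\mathcal P_0$ and let $b\equiv|\bar p-p^*|$. By Lemma D.2, applied conditionally on earlier rounds, there is a $q_j\in\mathcal N_j$ such that $u_j\equiv|q_j-\Pi_j\bar p|$ satisfies

$$\mathbb E\|u_j\|_3^3/s_{j-1}\le CG_j. \tag{4}$$

The distance from $p^*$ to the $j$th window is

$$e_j\equiv(|\hat p_j-p^*|-s_j)_+ .$$

Let $E_j\equiv\mathbb E\|e_j\|_2^2$. Then $e_J=0$ and $\mathbb ED(\hat p_0)\le2\lambda(\gamma^2+E_0)$, so it suffices to bound $E_0$. Below, Lemma D.4 is applied conditionally on everything that precedes the second batch of round $j$.

*Part (i).* Use Lemma D.4 with $p^\circ=p^*$, $e=0$ and $s=s_{j-1}$, so that $\ell(u)=u^2\min\{u,s\}$. We have $e_{j-1}^2\le\ell(|\hat p_{j-1}-p^*|)/s$. Since $\Pi_j$ is a pointwise contraction, $|q_j-p^*|\le u_j+b+e_j$. Hence

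$$\ell(|q_j-p^*|)\le27(u_j^3+b^3+se_j^2).$$

The lemma and (4) give, for a constant $C_1$,

$$E_{j-1}\le C_1\big(E_j+G_j+\|b\|_3^3/s_{j-1}\big).$$

Iterating and using (3),

$$E_0\le C\Big(G+\frac{\|b\|_3^3}\gamma\Big)\sum_{j\ge1}C_1^jj^22^{\,j-(j-1)^2}.$$

The series converges. Take the infimum over $\bar p\in\mathcal P_0$, which is dense in $\mathcal P$ in $L_3(\mu)$ by dominated convergence.

*Part (ii).* If $q$ lies in the $j$th window, then $\Pi_jp^*$ lies pointwise between $p^*$ and $q$. Integrating Assumption 3 between $\Pi_jp^*$ and $q$ verifies the hypothesis of Lemma D.4 with $p^\circ=\Pi_jp^*$ and $e=e_j$. The loss is now $\ell_j(u)=u(u+2e_j)\min\{u,s_{j-1}\}$. Define

$$v_j\equiv|\hat p_{j-1}-\Pi_jp^*|,\qquad z_j\equiv v_j\mathbf 1\{v_j>s_{j-1}\},\qquad b_j\equiv|\Pi_j\bar p-\Pi_jp^*|.$$

We have $z_j^2\le\ell_j(v_j)/s_{j-1}$ and $\ell_j(u_j+b_j)\le8\ell_j(u_j)+8\ell_j(b_j)$. The lemma gives

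$$\mathbb E\|z_j\|_2^2\le C\Big(G_j+\mathbb E\int\frac{\ell_j(u_j)+\ell_j(b_j)}{s_{j-1}}\,d\mu\Big). \tag{5}$$

Because $\ell_j(u)\le u^3+2e_ju^{3/2}s_{j-1}^{1/2}$, inequality (4) and Cauchy–Schwarz bound the contribution of $u_j$ by $C(G_j+\sqrt{E_jG_j})$.

Next, $b_j+e_j\le b$ wherever $b_j>0$. This is clear if $e_j=0$. If $p^*$ lies above the window and $b_j>0$, then $\bar p\le\Pi_j\bar p<\Pi_jp^*<p^*$, and the remaining case is symmetric. Since also $b_j\le2s_j$,

$$\sum_j\frac{\ell_j(b_j)}{s_{j-1}}\le\sum_j2b\min\{b,2s_j\}\min\{b/s_{j-1},1\}\le14b^2 .$$

For the last step, note that $s_j\ge2s_{j-1}$. The terms with $s_j\le b$ sum to at most $8b^2$, and those with $s_{j-1}\ge b$ sum to at most $4b^2$. At most one term remains, and it is at most $2b^2$.

We claim that $e_i\le3\max_jz_j$ pointwise for all $i$. Fix $x$, and let $j-1$ be the largest index with $e_{j-1}(x)>0$, if there is one. Then $\Pi_jp^*=p^*$ at $x$, so $z_j=|\hat p_{j-1}-p^*|>s_{j-1}$ there. Later rounds move the price by at most $\sum_{l\le j-1}s_l\le2s_{j-1}<2z_j$, which proves the claim.

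Thus $E_i\le9\Sigma$, where $\Sigma\equiv\sum_j\mathbb E\|z_j\|_2^2$ is finite. Summing (5) and using (3) gives

$$\Sigma\le C\big(G+\sqrt{\Sigma G}+\|b\|_2^2\big).$$

Hence $E_0\le C(G+\|b\|_2^2)$. Take the infimum over $\bar p$, and use $\kappa\|p-p^*\|_2^2\le D(p)$.

*Part (iii).* If $\varepsilon_n<n^{-1/3}$, then $d(\gamma)<n\gamma^3<1$ for all $\gamma\in(\varepsilon_n,n^{-1/3})$. Any two members of $\mathcal P$ then differ by at most $2\varepsilon_n$ everywhere, so any fixed member has deficiency at most $4\lambda\varepsilon_n^2$. Otherwise $n\ge8$, because $\varepsilon_n\le1/2$. Apply (i) with $\gamma=2\varepsilon_n/c_0$, noting that $d(2\varepsilon_n)<8n\varepsilon_n^3$. ∎

**Proof of Theorem 2.** Condition on the first $n_1$ observations. For a candidate $q=q_{ik}$, put $\eta_{ik}\equiv(\pi_{ik}/m)^{1/3}\le2^{1/3}$ and

$$Z_{ik}\equiv\hat R(q)-\hat R(p^*)+D(q)/2-\eta_{ik}^2 .$$

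Each summand of $\hat R(q)-\hat R(p^*)$ lies in $[-1,1]$ and has mean $-D(q)$. By Lemma D.3, its second moment is at most $D(q)+\|q-p^*\|_1\le B\sqrt{D(q)}$, where $B\equiv2+\kappa^{-1/2}$. Take $t=\eta_{ik}/B\le1$. Since $e^z\le1+z+z^2$ on $[-1,1]$,

$$\log\mathbb Ee^{tmZ_{ik}}\le tm\big(-D(q)/2-\eta_{ik}^2+\eta_{ik}\sqrt{D(q)}\big)\le-\frac{tm\eta_{ik}^2}2=-\frac{\pi_{ik}}{2B}.$$

Therefore $\mathbb E(Z_{ik})_+\le Bm^{-2/3}e^{-\pi_{ik}/(2B)}$. Summing over $i$ and $k$ shows that $Z\equiv\max_{i,k}(Z_{ik})_+$ has mean at most $Cm^{-2/3}$. By the selection rule, every candidate satisfies

$$D(\tilde p)/2\le Z+\hat R(p^*)-\hat R(q_{ik})+\eta_{ik}^2 .$$

Taking expectations over all the data,

$$\mathbb ED(\tilde p)\le2\,\mathbb ED(q_{ik})+C(\pi_{ik}/n)^{2/3}. \tag{6}$$

Fix $i$ and let $\beta\equiv\max\{\sqrt{A_i},\varepsilon_n(\mathcal P_i)/c_0\}$. Take the smallest $k$ with $\gamma_k>\beta$. Then $\gamma_k^3\le\beta^3+1/n_1$, and $\mathcal P_i$ has $d(c_0\gamma_k)<n\gamma_k^3$. If $\pi_{ik}\le n$, Theorem 1 gives $\mathbb ED(q_{ik})\le C\gamma_k^2$, and (6) finishes the proof. If $\pi_{ik}>n$, the expression in braces in the theorem is bounded below by a positive constant, and $D\le1$ suffices. ∎

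**Proof of Corollary 1.** The pairing argument in Section 5 gives $\varepsilon_n(\mathcal P_K)^3\le2K/n$. Since $\log^2K\le K$, Theorem 2 gives the first inequality.

The variation of $p^*$ on $[0,x]$ is monotone in $x$. Cutting $[0,V]$ into $K$ equal parts therefore partitions $[0,1]$ into at most $K$ intervals, on each of which $p^*$ oscillates by at most $V/K$. So $\Delta_K\le\lambda V^2/K^2$. Now take the better of $K=1$ and $K=1+\lfloor V^{3/4}n^{1/4}\rfloor$. ∎

## Appendix B. Proofs for lower bounds

We use the densities $f_{h,z}$ of Lemma D.5. For Pinsker's inequality, Fano's inequality and the Gilbert–Varshamov bound, see Tsybakov (2009, Chapter 2).

**Proof of Theorem 3.** The upper bound is Theorem 1(iii). For the lower bound, suppose $\gamma\equiv\varepsilon_n/2>0$. By (1), the class $\gamma$-shatters some $K=\lceil n\gamma^3\rceil$ points $x_k$, with levels $h=(h_k)$.

Restrict the $2^K$ shattering functions to these points. Their convex hull has support function at least $\langle v,h\rangle+\gamma\sum_k|v_k|$ in each direction $v$. It therefore contains the cube $h+[-\gamma,\gamma]^K$.

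Let $t\equiv c_1\gamma$ with $c_1\le1$. For $\sigma\in\{-1,1\}^K$, let $X$ be uniform on the $K$ points, and let $Y$ have density $f_{h_k,h_k+\sigma_kt}$ given $X=x_k$. By convexity, these distributions belong to $\mathcal F(\mathcal P)$.

Changing one sign changes the law of the sample by a Kullback–Leibler divergence of at most $Cnt^3/K\le Cc_1^3$. For small $c_1$, Pinsker's inequality bounds the total variation distance by $1/2$. If $\sigma$ is uniformly distributed, every estimate of $\sigma_k$ thus errs with probability at least $1/4$. This applies to the sign of $\check p(x_k)-h_k$, and an error implies $|\check p(x_k)-p^*(x_k)|\ge t$. Averaging over $k$ gives $\mathscr R_n\ge\kappa t^2/4$. ∎

**Remark.** The last bound in Corollary 1 is optimal among distributions with gain at most $\Delta\le1$ and variation at most $V$. The class of constants in $[1/4,3/4]$ gives the term $n^{-2/3}$. For the other term, let $g\equiv\min\{1/4,\sqrt{\Delta/\lambda}\}$, and apply Theorem 3 to the functions with variation at most $V$ and $|p-1/2|\le g$. This convex class has $d(\gamma)\ge V/(2\gamma)$ for $\gamma\le g$, so $\varepsilon_n\ge\min\{g,(V/(2n))^{1/4}\}$.

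For a finite set $S\subset\mathcal X$, let $d_S$ denote the dimension of $\mathcal P$ restricted to $S$.

**Lemma B.1.** *Let $S$ be a $\gamma$-shattered set of $K\ge64$ points. Suppose that $d_S(\gamma')\le BK(\gamma/\gamma')^a$ for all $\gamma'\ge\gamma$. Then $\mathscr R_n(\mathcal P)\ge\kappa\gamma^2/16$ whenever $n\le c_2K/\gamma^3$, where $c_2>0$ depends only on $a$, $B$ and $\tau$.*

**Proof.** Let $\mu$ be uniform on $S$.

*Step 1: a small cover in $L_3$.* Let $\rho\equiv A\gamma$ for a constant $A\ge1/c_0$. In this proof put $s_j\equiv2^j\rho$ and $\rho_j\equiv2^{j/8}\rho$, and take $J\ge1$ with $s_J\ge1$.

To each $p\in\mathcal P$ attach a chain $q_J,\dots,q_0$, starting at $q_J\equiv1/2$. Given $q_j$, let $\Pi_j$ be the pointwise projection onto $[q_j-s_j,q_j+s_j]$. Fix a maximal $\rho_j$-separated subset of $\Pi_j\mathcal P$ in $L_4$, depending only on $j$ and $q_j$. Let $q_{j-1}$ be a member of it within $L_4$ distance $\rho_j$ of $\Pi_jp$.

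By Lemma D.1, the logarithm of the number of chains is at most

$$C\sum_{j\ge1}j\,d_S(c_0\rho_j)\le CBK(c_0A)^{-a}\sum_{j\ge1}j2^{-aj/8}.$$

Choose $A$ so that this is at most $(K/16)\log2$.

The functions $e_j\equiv(|q_j-p|-s_j)_+$ satisfy $e_J=0$ and

$$e_{j-1}\le e_j+(|q_{j-1}-\Pi_jp|-s_{j-1})_+ .$$

Since $(u-s)_+^3\le u^4/s$,

$$\|q_0-p\|_3\le\rho+\sum_{j\ge1}(\rho_j^4/s_{j-1})^{1/3}\le C\rho .$$

*Step 2: testing.* The Gilbert–Varshamov bound gives at least $2^{K/8}$ sign vectors, any two of which differ in at least $K/8$ coordinates. The corresponding shattering functions have pairwise squared $L_2$ distances at least $\gamma^2/2$. By Step 1, some $M\ge2^{K/16}\ge16$ of them share a chain. Call these $p_1,\dots,p_M$, so that $\|p_i-p_1\|_3\le CA\gamma$.

Let $F_i\in\mathcal F(\mathcal P)$ have covariate distribution $\mu$ and conditional densities $f_{p_1(x),p_i(x)}$. If $c_2$ is small enough, then

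$$\mathrm{KL}(F_i^n\|F_1^n)\le CA^3n\gamma^3\le\tfrac14\log M .$$

By Fano's inequality, every estimate of a uniformly drawn index errs with probability at least $1-1/4-\log2/\log M\ge1/2$. Apply this to the index of the $p_i$ nearest to $\check p$ in $L_2$. An error implies $\|\check p-p^*\|_2^2\ge\gamma^2/8$, and the lemma follows. ∎

**Proof of Theorem 4.** If $d(\gamma)=O(\gamma^{-a})$, then $\varepsilon_n=O(n^{-1/(3+a)})$. If $d$ is everywhere finite, then $\varepsilon_n\to0$. Theorem 1(iii) thus gives all the upper bounds.

For the converses, take any $\gamma_0$-shattered set $S_0$ of $K_0$ points. Choose $\gamma\in[\gamma_0,1/2]$ at which $\gamma^ad_{S_0}(\gamma)$ is at least half of its supremum over this interval. Let $K\equiv d_{S_0}(\gamma)$, and let $S\subset S_0$ be a $\gamma$-shattered set of size $K$. Then $K\gamma^a\ge K_0\gamma_0^a/2$, and the decay condition of Lemma B.1 holds with $B=2$.

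If $d(\gamma)$ is not $O(\gamma^{-a})$, then $K_0\gamma_0^a$ can be made arbitrarily large. The same is then true of $K\gamma^a$, $K$ and $n\equiv\lfloor c_2K/\gamma^3\rfloor$. The lemma gives

$$n^{2/(3+a)}\mathscr R_n\ge c\,(K\gamma^a)^{2/(3+a)},$$

which is unbounded. This proves (i).

If $d(\gamma_0)=\infty$, let $K_0\to\infty$ with $\gamma_0$ fixed. The lemma gives $\mathscr R_n\ge\kappa\gamma_0^2/16$ for every $n$, which proves (iii).

For (ii), take $\gamma=cn^{-1/(3+a)}$ and a $\gamma$-shattered set of size $K=d(\gamma)$. The decay condition holds with a constant $B$ that does not depend on $c$ or $n$. For small $c$ and all large $n$, we have $K\ge64$ and $n\le c_2K/\gamma^3$, so the lemma applies. ∎

## Appendix C. Proof of Proposition 1

Let $X$ be uniform on $[0,1]$, and let $U$ be an independent uniform variable. In the *low market*, $X<1/2$, set $Y=1/(1+U)$. Its revenue curve is $r_L(y)=\min\{y,1-y\}$. In the *high market*, set $Y=U^{1/N}$, so that $r_H(y)=y(1-y^N)$. Since $r_L+r_H\le1$, no uniform price earns more than $1/2$.

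Let $R_1$ and $R_2$ be the expected revenues of uniform and $2$-markets ERM. In $R_2$, count the revenue from a market with no observations as zero. We first let $N\to\infty$ with $n$ fixed.

*Step 1: the high market.* With $m\ge1$ observations, ERM eventually posts the smallest one, and its expected revenue tends to $m/(m+1)$. For $m\sim\mathrm{Bin}(n,1/2)$, put

$$b_n\equiv\mathbb E\frac1{m+1}=\frac{2-2^{-n}}{n+1}.$$

Let $\rho_k$ be the expected ERM revenue in the low market with $k$ observations, where $\rho_0=0$. Let $\bar\rho_n\equiv2^{-n}\sum_k\binom nk\rho_k$. Then $2R_2\to1+\bar\rho_n-b_n$.

*Step 2: the low market.* Let $U_{(1)}<\dots<U_{(k)}$ be the order statistics. ERM chooses the $j$ that maximizes $j/(1+U_{(j)})$ and earns $g(U_{(j)})$, where $g(u)\equiv u/(1+u)$. Comparison with $j=k$ shows that the chosen $j$ exceeds $k/2$. Hence

$$\rho_1=1-\log2>0.3,\qquad\rho_2=2\log2-1>0.386 .$$

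For $k=3$, ERM chooses $j=2$ exactly when $2U_{(3)}>1+3U_{(2)}$. This has probability $\int_0^{1/3}3u(1-3u)\,du=1/18$. Since $0\le g\le1/2$,

$$\rho_3\ge\mathbb Eg(U_{(3)})-\tfrac1{36}=\tfrac52-3\log2-\tfrac1{36}>0.39 .$$

For $k\ge4$, take $j=\lfloor k/2\rfloor+1$ and $\theta\equiv\mathbb EU_{(j)}\ge1/2$. The function $g$ is increasing, and $g(u)\ge u/2+u(1-u)/4$. Therefore

$$\rho_k\ge\frac\theta2+\frac{\theta(1-\theta)}4\cdot\frac{k+1}{k+2}\ge\frac14+\frac5{96}>0.3 .$$

*Step 3: comparison.* For $n\ge6$, we have $\bar\rho_n\ge0.3\cdot63/64>2/7\ge b_n$. For $n=5$, we have $\bar\rho_5\ge11.06/32>21/64=b_5$. In these cases $\lim R_2>1/2\ge R_1$.

For $n=4$, we have $\bar\rho_4\ge5.376/16>1/3$ and $b_4=31/80$. Uniform ERM eventually posts the smallest high-market observation in the following two events.

- All four observations are high. This has probability $1/16$, and twice the conditional expected revenue tends to $4/5$.
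- Three are high and the low one is below $3/4$. This has probability $\frac14\cdot\frac23=\frac16$, and twice the conditional expected revenue tends to $3/4$.

Hence

$$\limsup2R_1\le1-\tfrac1{80}-\tfrac1{24}=1+\tfrac13-b_4<\lim2R_2 .$$

*Step 4: one smooth distribution.* By the Dvoretzky–Kiefer–Wolfowitz inequality, there is an $n_0$ with the following property. For all $n\ge n_0$ and all distributions with uniform $X$, the revenue $R_2$ is within $1/10$ of that of the best pair of prices.

In our example the revenue of the best pair tends to $3/4$. Fix $N$ so large that it exceeds the best uniform revenue by more than $1/5$, and that $R_2>R_1$ for $4\le n<n_0$. These finitely many strict inequalities survive any small enough perturbation in total variation that keeps $X$ uniform. They imply $R_2>R_1$ for all $n\ge4$.

We make three such perturbations, indexed by a small $\eta>0$.

1. Convolve $\min\{y,1-y\}$ with a smooth symmetric probability density supported on $[-\eta,\eta]$. The result is smooth and concave, and it equals $r_L$ outside $[1/2-\eta,1/2+\eta]$. Dividing it by $y$ gives the survival function of a distribution that tends to the low-market one in total variation.
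2. Pass from the low to the high distribution by a smooth mixing weight on $|x-1/2|\le\eta$.
3. Mix every conditional distribution with the uniform one, giving the latter weight $\eta$.

The conditional density is now infinitely differentiable on $[0,1]^2$. Moreover, $\partial_y^2r\le-2\eta$ and $r(0,x)=r(1,x)=0$, so optimal prices are interior. All the conditions in Assumption 2 of XZS hold. ∎

## Appendix D. Auxiliary lemmas

A set is *$\rho$-separated* if all its pairwise distances exceed $\rho$.

**Lemma D.1.** *There are absolute constants $c_0\in(0,1]$ and $C_0$ with the following property. Let $h$ be a pricing function, let $0<\rho\le s$, and let $\Pi$ be the pointwise projection onto $[h-s,h+s]$. For every finitely supported probability measure $\nu$, every $\rho$-separated subset $\mathcal N$ of $\Pi\mathcal P$ in $L_3(\nu)$ or $L_4(\nu)$ satisfies*
$$\log|\mathcal N|\le C_0\,d(c_0\rho)\log(4s/\rho).$$

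**Proof.** We use Theorem 1 of Mendelson and Vershynin (2003), in the $L_p$ form stated in the remark that ends their Section 2. For a class $\mathcal G$ of functions bounded by $1$, any probability measure $\nu$ and $0<t<1$, it bounds the $L_4(\nu)$ covering number at radius $t$ by $(2/t)^{Cd_{\mathcal G}(ct)}$. Here $c$ and $C$ are absolute constants.

If $\Pi\mathcal P$ shatters a set with levels $h_k$ and margin $\gamma$, then both $h_k-\gamma$ and $h_k+\gamma$ lie in the window at $x_k$. So $\Pi p(x_k)\ge h_k+\gamma$ implies $p(x_k)\ge h_k+\gamma$, and likewise in the other direction. Thus projection does not increase the dimension.

Apply the cited bound to $\mathcal G=(\Pi\mathcal P-h)/s$ with $t=\rho/(2s)$. Separation in $L_3(\nu)$ implies separation in $L_4(\nu)$. ∎

**Lemma D.2.** *Let $\mathcal Q$ be a countable set of pricing functions. Suppose its $\gamma$-separated subsets in $L_3(\nu)$ have at most $e^H$ elements, for every finitely supported $\nu$. Let $\mathcal N$ be the menu built from $\mathcal Q$ as in Section 3.1, using $m$ independent draws from $\mu$. Then, for each $q_0\in\mathcal Q$,*
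$$\mathbb E\min_{q\in\mathcal N}\|q-q_0\|_3^3\le152\gamma^3+8H/m .$$

**Proof.** Let $\mu_m$ be the empirical measure of the draws $X_i$, and let $\mu_m'$ be that of independent copies $X_i'$. Let $\hat q$ be the first member of $\mathcal N$ with $\mu_m|\hat q-q_0|^3\le\gamma^3$. Build a second menu $\mathcal M$ using $(\mu_m+\mu_m')/2$, and put

$$W\equiv\max_{g\in\mathcal M}(\mu_m'-3\mu_m)|g-q_0|^3 .$$

Some $g\in\mathcal M$ satisfies $(\mu_m+\mu_m')|g-\hat q|^3\le2\gamma^3$. The inequality $(u+v)^3\le4(u^3+v^3)$ gives $\mu_m|g-q_0|^3\le12\gamma^3$, and then

$$\mu_m'|\hat q-q_0|^3\le8\gamma^3+4(W+36\gamma^3).$$

The left side has mean $\mathbb E\|\hat q-q_0\|_3^3$. It remains to show that $\mathbb EW\le2H/m$.

Swapping $X_i$ and $X_i'$ according to independent random signs $\sigma_i$ changes neither $\mathcal M$ nor the law of the sample. For $g\in\mathcal M$, let $a_i,a_i'\in[0,1]$ be the values of $|g-q_0|^3$ at $X_i$ and $X_i'$. After swapping, $m/2$ times the quantity maximized in $W$ equals

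$$\sum_i\big[\sigma_i(a_i'-a_i)-(a_i+a_i')/2\big].$$

Its exponential has mean at most $1$ over the signs, because $\cosh z\le e^{z^2/2}$ and $(a_i'-a_i)^2\le a_i+a_i'$. Thus $\mathbb Ee^{mW/2}\le e^H$, and Jensen's inequality finishes the proof. ∎

**Lemma D.3.** *For any $Y\in[0,1]$ with revenue curve $r$, and any $y,z\in[0,1]$,*
$$\mathbb E\big(y\mathbf 1\{Y\ge y\}-z\mathbf 1\{Y\ge z\}\big)^2\le|r(y)-r(z)|+|y-z| .$$

**Proof.** For $y\le z$, expanding the square gives $y(r(y)-r(z))+(z-y)r(z)$. ∎

**Lemma D.4.** *Let $\mathcal N$ be a finite set of pricing functions, let $p^\circ,e:\mathcal X\to[0,1]$ be measurable, and let $s>0$. Suppressing the argument $x$, put $\phi(u)\equiv u(u+2e)$ and $\ell(u)\equiv\phi(u)\min\{u,s\}$. Suppose that, $\mu$-almost everywhere and for all $q\in\mathcal N$,*
$$\kappa\phi(|q-p^\circ|)\le r(p^\circ)-r(q)\le\lambda\phi(|q-p^\circ|).$$
*Let $L(q)\equiv\int\ell(|q-p^\circ|)\,d\mu$. If $\hat p$ minimizes $\max_{q\in\mathcal N}T(p,q)$ over $p\in\mathcal N$, with $T$ as in (2), then*
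$$\mathbb EL(\hat p)\le C\Big(\min_{q\in\mathcal N}L(q)+\frac{\log|\mathcal N|}m\Big).$$

**Proof.** Fix $p,q\in\mathcal N$ and let $\xi\in[-1,1]$ be one summand of (2). Write $u=|p-p^\circ|$, $v=|q-p^\circ|$, $\omega=\min\{|p-q|,s\}$ and $\theta=2\lambda/\kappa\ge2$. Then

$$\mathbb E[\xi\mid X]\le\omega\big(\lambda\phi(u)-\kappa\phi(v)\big).$$

If $v\ge\theta u$, then $\phi(v)\ge\theta\phi(u)$ and $\omega\ge\min\{v,s\}/2$, so the right side is at most $-\kappa\ell(v)/4$. If $v<\theta u$, it is at most $\lambda(1+\theta)\ell(u)$, and $\ell(v)\le\theta^3\ell(u)$. With $C_2\equiv\lambda(1+\theta)+\kappa\theta^3/4$, we obtain

$$\mathbb E\xi\le C_2L(p)-\tfrac\kappa4L(q).$$

Let $w=\max\{u,v\}\le1$. By Lemma D.3,

$$\mathbb E[\xi^2\mid X]\le4\min\{w,s\}^2\big(\lambda\phi(w)+2w\big)\le4(\lambda+2)\ell(w).$$

Hence $\mathbb E\xi^2\le4(\lambda+2)(L(p)+L(q))$. For $t\equiv\kappa/(32(\lambda+2))<1$, these two bounds give

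$$\log\mathbb Ee^{t\xi}\le t\,\mathbb E\xi+t^2\,\mathbb E\xi^2\le t\big[(C_2+\tfrac\kappa8)L(p)-\tfrac\kappa8L(q)\big].$$

Now let $p$ minimize $L$ on $\mathcal N$, and put $Z\equiv\max_q\{T(p,q)+\frac\kappa8L(q)\}$. Summing exponential moments over $q$ and applying Jensen's inequality,

$$\mathbb EZ\le(C_2+\tfrac\kappa8)L(p)+\frac{\log|\mathcal N|}{tm}.$$

Finally, $T$ is antisymmetric, so the definition of $\hat p$ gives

$$\tfrac\kappa8L(\hat p)\le Z+T(\hat p,p)\le Z+\max_qT(p,q)\le2Z .\qquad∎$$

**Lemma D.5.** *There are constants $0<\kappa_\tau\le\lambda_\tau$ and smooth densities $f_{h,z}$ on $[0,1]$, indexed by $h,z\in[\tau,1-\tau]$, with the following properties. The revenue curve of $f_{h,z}$ is maximized at $z$ and has second derivative in $[-2\lambda_\tau,-2\kappa_\tau]$. Moreover, with $C$ depending only on $\tau$,*
$$\mathrm{KL}(f_{h,z}\|f_{h,z'})\le C\big(|z-h|^3+|z'-h|^3\big).$$

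**Proof.** Let $b\equiv(1-2h)/h^2>-1$ and $f_h(y)\equiv(1+b)/(1+by)^2$. The revenue curve of $f_h$ satisfies

$$r_h(y)=\frac{y(1-y)}{1+by},\qquad r_h'(h)=0,\qquad r_h''(y)=-\frac{2(1+b)}{(1+by)^3}.$$

Both $f_h$ and $-r_h''$ lie between positive constants $c_\tau$ and $C_\tau$.

As in XZS, we perturb near the optimal price. Fix a smooth $\psi$ supported on $[-1,1]$ with $\psi'=1$ on $[-1/2,1/2]$. For $t\equiv|z-h|\in(0,t_0]$ and a constant $A\ge2$, put

$$g(y)\equiv r_h'(z)\,At\,\psi\Big(\frac{y-h}{At}\Big),\qquad f_{h,z}(y)\equiv f_h(y)+\Big(\frac{g(y)}y\Big)' .$$

Since $|r_h'(z)|\le C_\tau t$, we have $|g|\le CAt^2$, $|g'|\le Ct$ and $|g''|\le C/A$. Choose $A$ so that $|g''|\le c_\tau/2$. Then choose $t_0$ so that $At_0\le\tau/2$ and $|(g/y)'|\le Ct\le c_\tau/2$.

Now $f_{h,z}$ is a density bounded below by $c_\tau/2$. Its revenue curve is $r_h-g$, whose derivative vanishes at $z$. For $t=0$ or $t>t_0$, set $f_{h,z}\equiv f_z$. The curvature bounds hold with $\kappa_\tau=c_\tau/4$ and $\lambda_\tau=C_\tau$.

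In all cases $\int(f_{h,z}-f_h)^2\le Ct^3$. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, which is at most $(2/c_\tau)\int(f_{h,z}-f_{h,z'})^2$. This proves the last claim. ∎
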